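\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\se}{se}

\title{Optimal Probability-Based Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ independent draws from a finite set comes with its
probability. Heitzig showed that the probability of an event can then be
estimated without bias and with variance of order $(1-a)^n$, where $a$ is the
smallest positive outcome probability inside the event. We give an unbiased
estimator with variance $O((1-a-b)^n)$, where $b$ is the smallest outcome
probability outside the event. No estimator attains a smaller order, except on
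a null set of distributions.

We also determine the standard error of the same estimator to within $O(1/n)$,
uniformly over all outcome sets and distributions. Whenever this standard error
is at least $2(\ln n)^4/n$, the estimator is locally asymptotically minimax
with the sharp constant. This yields the exact asymptotic minimax risk.
\end{abstract}

\section{Problem statement}

Let a known finite set $\Omega$ be split into an event $A$ and its complement
$B$, of sizes $m,m'\ge1$. Outcome $i\in\Omega$ has an unknown probability
$p_i\ge0$, and $q_i=1-p_i$. We observe $n\ge2$ independent draws
$\omega_1,\dots,\omega_n$ together with the numbers
$p_{\omega_1},\dots,p_{\omega_n}$. An estimator is any measurable function of
these data, and the target is $\pi=p(A)$. We write $N_i$ for the number of
draws equal to $i$, $O=\{i:N_i\ge1\}$ for the observed set, and
$\se=\sqrt{\Var}$.

Heitzig \cite{heitzig} formulated this problem for stochastic simulations that
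report the probability of each trajectory. He found an unbiased estimator with
exponentially small variance and left the following open.

\emph{How small can the standard error be, and which estimator achieves it?}

\subsection*{Answer}

Put $\lambda_i=np_i$, and let $g(\lambda)=\lambda^2/(e^\lambda-1)$ with
$g(0)=0$. For $S\subseteq\Omega$ define
\begin{equation}
 G_S=\sum_{i\in S}g(\lambda_i),\qquad G=G_A+G_B,\qquad
 \gamma=\frac{G_AG_B}{G},\qquad v_*=\frac{\gamma}{n^2}.
\end{equation}
If $\pi>0$, let $a=\min\{p_i:i\in A,\ p_i>0\}$ and $b=\min_{j\in B}p_j$.
We construct one exactly unbiased estimator $\hat\pi_*$ with the following
properties.
\begin{itemize}
\item For fixed $p$, its variance is $O((1-a-b)^n)$
(Theorem~\ref{thm:upper}). At almost every $p$ this order is optimal among all
estimators, biased or not (Theorem~\ref{thm:exp}).
\item For every $\Omega$, $p$ and $n$, its standard error is
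$\sqrt{v_*}+O(1/n)$ (Theorem~\ref{thm:upper}). If $\gamma\ge(\ln n)^8$, then
$v_*$ is asymptotically the minimax risk even when $p$ is known in advance to
within a large multiple of $\sqrt{v_*}$ (Theorem~\ref{thm:local}).
\item Its worst-case variance is asymptotic to the minimax risk as
$m,m',n\to\infty$ at any relative rates. For $n\ge1.6\,|\Omega|$ this risk is
asymptotic to $0.647\ldots\cdot mm'/(|\Omega|n^2)$
(Corollary~\ref{cor:minimax}).
\end{itemize}

We will use some elementary properties of $g$. The function
$\theta(\lambda)=g(\lambda)/\lambda$ decreases from $1$, the function
$\lambda+\theta(\lambda)=e^\lambda\theta(\lambda)$ increases from $1$, and
$g'=\theta\,(2-\lambda-\theta)$. Hence $g$ is increasing and concave up to a
point $\lambda_*=1.593\ldots$ and decreasing afterwards, with
$g(\lambda_*)=\lambda_*(2-\lambda_*)=0.647\ldots$. Also
$g(\lambda)\le\min(1,\lambda)$ and $|g'|\le1$. In particular $G\le n$. The
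quantity $\gamma$ is nondecreasing and $1$-Lipschitz in each of $G_A$ and
$G_B$. Throughout, $C$ denotes absolute constants, which we do not optimize.

\section{Benchmark: earlier estimators}

The relative frequency $\hat\pi_0$ has variance $v_0=\pi(1-\pi)/n$. Since
$G_A\le n\pi$ and $G_B\le n(1-\pi)$, we always have $v_*\le v_0$. The estimator
of \cite{heitzig} and its dual are of Horvitz--Thompson type \cite{ht}:
\begin{equation}
 \hat\pi_1=\sum_{i\in O\cap A}\frac{p_i}{1-q_i^n},\qquad
 \hat\pi_1'=1-\sum_{j\in O\cap B}\frac{p_j}{1-q_j^n}.
\end{equation}
The variance $v_1$ of $\hat\pi_1$ has exact order $(1-a)^n$: the largest
variance of a summand has this order, and the covariances are $O((1-a)^{2n})$.
At finite $n$, however, $v_1$ can exceed $v_0$. Heitzig asks for the best
convex combination of $\hat\pi_0,\hat\pi_1,\hat\pi_1'$. He also considers
$(1-\xi)\hat\pi_1+\xi\hat\pi_1'$ and suggests an estimate of $\pi$ for the
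``reference point'' $\xi$. We will see that the right reference point is
\begin{equation}
 \xi^*=G_A/G,
\end{equation}
which can be far from $\pi$.

Braams \cite{braams1,braams2} uses the same weights for unnormalized masses. He
compares the variances of the individual weights with those of the relative
frequencies, and develops self-consistent and Rao--Blackwellized versions; for
the latter see also Pathak \cite{pathak}. Bickel, Nair and Wang \cite{bnw}
prove asymptotic efficiency of an estimator of Horvitz--Thompson form in the
related model of size-biased sampling without replacement. Other nearby
optimality results concern the sample complexity of estimating an unknown total
weight \cite{bt,bmp}, and unbiased estimation under a known sampling design
\cite{al}. We know of no earlier determination of the optimal exponent or of
the sharp minimax risk in the present problem.

\section{Idea 1: leave each outcome out of its own reference point}

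We want to learn the reference point from the sample without creating bias. To
do so, we give each outcome its own reference point, computed from draws of
other outcomes. Leaving units out to obtain exact unbiasedness goes back to
Mickey \cite{mickey}, and a similar conditioning underlies priority sampling
\cite{dlt}. Here we must also keep the \emph{number} of other draws fixed,
since otherwise it would reveal $N_i$.

Let
\begin{equation}
 L=\min\bigl(\lfloor n/2\rfloor,\lceil36\log_2|\Omega|\rceil\bigr),
 \qquad r=n-L.
\end{equation}
For $0<p_i<1$ put
\begin{equation}\label{eq:rho}
 \rho_i=\frac{P(N_i=0)}{P(1\le N_i\le L)}
 =\Biggl[\sum_{k=1}^L\binom nk\Bigl(\frac{p_i}{q_i}\Bigr)^k\Biggr]^{-1},
 \qquad h_i=\lambda_i\rho_i\in(0,1],
\end{equation}
and put $\rho_i=h_i=0$ if $p_i=1$. For a sequence $\sigma$ of $r$ drawn
outcomes, let $H_S(\sigma)=\sum_{t:\sigma_t\in S}h_{\sigma_t}$. Say that
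$\sigma$ \emph{covers} $B$ if every element of $B$ occurs in it. With
$\Psi(u,v)=(u-1)_+/(u+v)$ and $\Psi(0,0)=0$, define
\begin{equation}\label{eq:xi}
 \xi(\sigma)=\begin{cases}
 1&\text{if $\sigma$ covers $B$ and $G_B\le1$},\\
 \Psi(H_A(\sigma),H_B(\sigma))&\text{otherwise}.
 \end{cases}
\end{equation}
This can be evaluated from the data, because $G_B$ is known once $B$ is
covered. Let $\omega^{(i)}$ consist of the first $r$ draws that differ from
$i$. These exist whenever $N_i\le L$. Our estimator is
\begin{equation}\label{eq:est}
 \hat\pi_*=p(O\cap A)+\bigl(1-p(O)\bigr)\,\xi(\omega_1,\dots,\omega_r)
 +\sum_{i:\,1\le N_i\le L}p_i\rho_i\bigl(\one_A(i)-\xi(\omega^{(i)})\bigr).
\end{equation}
The first two terms count the observed mass exactly and assign a share of the
missing mass to $A$, as in Raj's estimator \cite{raj}. The last term removes
the bias by letting rarely seen outcomes stand in for unseen ones, as in the
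Good--Turing method \cite{good}.

\begin{theorem}\label{thm:upper}
The estimator $\hat\pi_*$ is unbiased for every $p$ and every $n\ge2$.
\begin{enumerate}
\item[(a)] For fixed $\Omega$, $A$ and $p$ with $\pi>0$, and all large $n$,
\[
 \Var\hat\pi_*\le2m'(1-a-b)^{n-L}.
\]
Thus $\Var\hat\pi_*=O((1-a-b)^n)$, as $L$ is eventually constant.
\item[(b)] For all $\Omega$, $A$, $p$ and $n$,
\[
 \bigl|\se\hat\pi_*-\sqrt{v_*}\bigr|\le\frac Cn
 \qquad\text{and}\qquad
 \se\hat\pi_*\le\se\hat\pi+\frac Cn.
\]
Here $\hat\pi$ is any convex combination of $\hat\pi_0,\hat\pi_1,\hat\pi_1'$
with nonrandom weights, which may depend on $p$.
\end{enumerate}
\end{theorem}

So for fixed $p$ the variance is never of larger order than $v_1$, and it is
exponentially smaller whenever $b>0$.

We prove the theorem in the rest of this section. If $p$ is a point mass, then
$\hat\pi_*=\pi$ and $v_*=0$, so we exclude that case. Sums over $i$ are
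restricted to $p_i>0$, and $\|\cdot\|$ is the $L^2$ norm.

\paragraph{Unbiasedness.}
For the analysis, extend the sample to an infinite iid sequence, so that
$\xi_i=\xi(\omega^{(i)})$ is almost surely defined. Put
\[
 c_i=\rho_i\one\{1\le N_i\le L\}-\one\{N_i=0\},\qquad\text{so that}\qquad
 \E c_i=0,\quad \E c_i^2=q_i^n(1+\rho_i).
\]
If $N_i=0$, then $\omega^{(i)}=(\omega_1,\dots,\omega_r)$. Therefore
\begin{equation}\label{eq:error}
 \hat\pi_*-\pi=\sum_ip_ic_i\bigl(\one_A(i)-\xi_i\bigr).
\end{equation}
The successive draws that differ from $i$ are iid with law
$(p_j/q_i)_{j\ne i}$, independently of the positions at which $i$ occurs. Thus
$\xi_i$ is independent of $c_i$, and each term of \eqref{eq:error} has mean
zero.

\paragraph{Asymptotic variance.}
For fixed $p$, the term $k=3$ in \eqref{eq:rho} gives $\rho_i=O(n^{-3})$. So
for large $n$ we have $G_B\le1$, and $\rho_i\le1$ and $h_i\le1/n$ for all $i$.
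Then $H_A\le1$ always, and $\xi(\sigma)$ is the indicator that $\sigma$ covers
$B$. For $i\in B$, the sequence $\omega^{(i)}$ cannot cover $B$, so these terms
of \eqref{eq:error} vanish. For $i\in A$, independence and a union bound give
\[
 \|c_i(1-\xi_i)\|^2\le2q_i^n\sum_{j\in B}(1-p_j/q_i)^r\le2m'(1-a-b)^r.
\]
The triangle inequality in \eqref{eq:error} now proves (a).

\subsection{Variance at finite sample size}

In this subsection all implied constants are absolute. Since
$p_i\rho_i\le1/n$, we have $-1\le\hat\pi_*\le2$. To prove (b) we may therefore
assume that $n$ exceeds a large absolute constant. In particular $L\ge36$.

Write $\bar\rho_i=q_i^n/(1-q_i^n)$ and
$\bar c_i=(q_i^n-\one\{N_i=0\})/(1-q_i^n)$ for the versions of $\rho_i$ and
$c_i$ with $L$ replaced by $n$. Put
\[
 W_S=\sum_{i\in S}\lambda_i\bar c_i,\qquad W^*=(1-\xi^*)W_A-\xi^*W_B.
\]
Then $W_A=n(\hat\pi_1-\pi)$ and $-W_B=n(\hat\pi_1'-\pi)$. For independent
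draws, identically distributed or not, the events $\{N_i=0\}$ have nonpositive
pairwise covariances, because $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$. Hence
\begin{equation}\label{eq:W}
 \|W_S\|^2\le\sum_{i\in S}\lambda_i^2\bar\rho_i\le G_S.
\end{equation}
We show that $n(\hat\pi_*-\pi)$ lies within $O(1)$ of $W^*$, and then compute
$\Var W^*$.

\paragraph{Effect of the truncation.}

\begin{lemma}\label{lem:trunc}
Each of the sums $\sum_i\lambda_i\|c_i-\bar c_i\|$,
$\sum_i|\lambda_i^2\bar\rho_i-g(\lambda_i)|$ and
$\sum_i|\lambda_ih_i-g(\lambda_i)|$ is at most $C$.
\end{lemma}

\begin{proof}
Fix $i$ and let $y=np_i/q_i\ge\lambda_i$. The $k$th term of the sum in
\eqref{eq:rho} lies between $(y/k)^k$ and $y^k/k!$, for every $k\le n$. If
$y\le L/6$, then
\[
 0\le\rho_i-\bar\rho_i\le y^{-2}\sum_{k>L}\frac{y^k}{k!}
 \le\sum_{k>L}(e/6)^k\le2^{-L}.
\]
If $y>L/6$, take $k=\lfloor L/12\rfloor\ge3$ to get
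$y^2\rho_i\le y^2(k/y)^k\le k^22^{2-k}$. In both cases
\[
 (1+\lambda_i)^2(\rho_i-\bar\rho_i)\le CL^22^{-L/12}\le C/M^2,
 \qquad M=\min(n,|\Omega|).
\]
Direct calculation gives $\|c_i-\bar c_i\|^2=q_i^n(\rho_i-\bar\rho_i)$. Since
$\sum_i\lambda_i/(1+\lambda_i)\le M$, the first sum is bounded, and so is
$\sum_i\lambda_i^2(\rho_i-\bar\rho_i)$. Next,
$q_i^ne^{\lambda_i}\ge(1-p_i^2)^n\ge1-\lambda_i^2/n$ implies
\[
 0\le g(\lambda_i)-\lambda_i^2\bar\rho_i
 \le\frac{\lambda_i^4e^{-\lambda_i}}{n(1-e^{-\lambda_i})^2}\le Cp_i.
\]
This bounds the second sum, and the third follows.
\end{proof}

\paragraph{Effect of learning the reference point.}
From now on, $H_S$ without an argument refers to $(\omega_1,\dots,\omega_r)$,
and $\psi=\Psi(H_A,H_B)$. For nonnegative arguments,
\begin{equation}\label{eq:stable}
 (u+v)\,|\Psi(u',v')-\Psi(u,v)|\le|u'-u|+|v'-v|.
\end{equation}
Indeed, write $\Psi'=\Psi(u',v')\in[0,1]$ and
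$(u'-1)_+-(u-1)_+=\alpha(u'-u)$ with $\alpha\in[0,1]$. Then the left side
equals $|(\alpha-\Psi')(u'-u)-\Psi'(v'-v)|$.

\begin{lemma}\label{lem:learn}
For every $S\subseteq\Omega$ we have $\|(\psi-\xi^*)W_S\|\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:W} and $|\psi-\xi^*|\le1$, we may assume $G>1$. The outcomes with
$\lambda_i>\sqrt n$ contribute at most $n\theta(\sqrt n)\le C$ to $G$. For the
same reason we may therefore assume $\lambda_i\le\sqrt n$ on $S$.

For $D\in\{A,B\}$, Lemma~\ref{lem:trunc} gives $\E H_D=(r/n)G_D+O(1)$. Apply
\eqref{eq:stable} with $(u,v)=(r/n)(G_A,G_B)$. Since $r\ge n/2$ and
$(u+v)|\Psi(u,v)-\xi^*|\le1$, we get
\[
 G|\psi-\xi^*|\le C\bigl(1+|H_A-\E H_A|+|H_B-\E H_B|\bigr).
\]
So it suffices to show $\|YW_S\|\le CG$ for $Y=H_D-\E H_D$.

Let $\phi_i=h_i\one_D(i)$, $\mu=\sum_ip_i\phi_i\le\min(1,CG/n)$, and
$s=\pm G^{-1/2}$. From $e^z\le1+z+z^2$ on $[-1,1]$ we obtain
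$\E e^{sY}\le(1+s^2\mu)^r\le C$. Let $\tilde P$ be the law with density
proportional to $e^{sY}$. Under $\tilde P$ the draws remain independent. The
first $r$ have law $\tilde p_i\propto p_ie^{s\phi_i}$, and the others have
law $p$.

For $i\in S$ we have $\tilde p_i\le e^2p_i\le1/2$. Also $\lambda_i\phi_i\le C$
by Lemma~\ref{lem:trunc}, and $|s|\lambda_i\mu\le C\sqrt{G/n}\le C$. Hence
\[
 n|\tilde p_i-p_i|\le C|s|\lambda_i(\phi_i+\mu)\le C\min(1,|s|\lambda_i).
\]
As $\tilde P(N_i=0)=(1-\tilde p_i)^rq_i^L$, it follows that
\[
 |\tilde P(N_i=0)-q_i^n|\le Cq_i^n\min(1,|s|\lambda_i).
\]
Moreover $\tilde P(N_i>0)\le\min(1,e^2\lambda_i)\le C(1-q_i^n)$. Thus, under
$\tilde P$, the variable $\lambda_i\bar c_i$ has mean at most
$C|s|g(\lambda_i)$ in absolute value, and variance at most $Cg(\lambda_i)$. The
covariances are still nonpositive, so
$\tilde\E W_S^2\le C(G+s^2G^2)\le CG$. Finally, $z^2\le e^z+e^{-z}$ gives
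\[
 \E\,Y^2W_S^2\le G\sum_{s=\pm G^{-1/2}}\E\,e^{sY}W_S^2\le CG^2.\qedhere
\]
\end{proof}

\paragraph{Effect of leaving out.}
Let $\psi_i=\Psi(H_A(\omega^{(i)}),H_B(\omega^{(i)}))$, and let $N_i'$ count
the occurrences of $i$ among the first $r$ draws. Up to order, $\omega^{(i)}$
arises from these draws by replacing $N_i'$ of them. So \eqref{eq:stable} gives
$H_\Omega|\psi_i-\psi|\le2N_i'$. Since $\lambda_i|c_i|\le h_i$ when
$N_i'\ge1$, we have, for every sample,
\begin{equation}\label{eq:loo}
 \sum_i\lambda_i|c_i|\,|\psi_i-\psi|\le\frac2{H_\Omega}\sum_ih_iN_i'=2.
\end{equation}
In the sum $\sum_i\lambda_ic_i(\one_A(i)-\psi_i)$, replace first $\psi_i$ by
$\psi$, then $c_i$ by $\bar c_i$, and then $\psi$ by $\xi^*$. The result is
$W^*$. Each step costs $O(1)$ in norm, by \eqref{eq:loo},
Lemma~\ref{lem:trunc} and Lemma~\ref{lem:learn} respectively.

If $G_B>1$, the sum we started from is $n(\hat\pi_*-\pi)$. If $G_B\le1$, it
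differs from $n(\hat\pi_*-\pi)$ by
\[
 \sum_{i\in A}\lambda_ic_i(1-\psi_i)I_i,
\]
where $I_i$ indicates that $\omega^{(i)}$ covers $B$. We bound this term too.
Replacing $\psi_i$ by $\psi$ costs at most $2$. Next replace $I_i$ by the
indicator $I$ that the first $r$ draws cover $B$. The two agree if $N_i'=0$, so
this costs at most $(1-\psi)H_A\le H_B+1$. That has bounded norm, because
$\Var H_B\le\E H_B\le C$. After replacing $c_i$ by $\bar c_i$ we are left with
$I(1-\psi)W_A$. By Lemma~\ref{lem:learn} and \eqref{eq:W}, its norm is at most
$(1-\xi^*)\sqrt{G_A}+C\le\sqrt{G_B}+C\le C$. In both cases, therefore,
\begin{equation}\label{eq:close}
 \|n(\hat\pi_*-\pi)-W^*\|\le C.
\end{equation}

\paragraph{Comparison with the combined estimators.}
Put $e_i=\lambda_i^2q_i^{n-1}/(1-q_i^n)$. Then
\[
 e_i\le\frac{e_i}{q_i}\le\frac{\lambda_i^2e^{-\lambda_i/2}}{1-e^{-\lambda_i}}
 \le C\min(1,\lambda_i),\qquad e_i-\lambda_i^2\bar\rho_i=p_ie_i.
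\]
So $\sum_ie_i^2\le Cn$, and Lemma~\ref{lem:trunc} gives
$\sum_i|e_i-g(\lambda_i)|\le C$. For $i\ne j$, Taylor's formula yields
\[
 \Cov(\lambda_i\bar c_i,\lambda_j\bar c_j)
 =\lambda_i\lambda_j\frac{(q_iq_j-p_ip_j)^n-(q_iq_j)^n}{(1-q_i^n)(1-q_j^n)}
 =-\frac{e_ie_j}n+O(p_ip_j).
\]
Since $\E(\hat\pi_0\mid N_i=0)=(\pi-p_i\one_A(i))/q_i$, we also have
$\Cov(n\hat\pi_0,\lambda_i\bar c_i)=e_i(\one_A(i)-\pi)$. Summing, we obtain
\begin{align}
 \Cov(W_S,W_{S'})&=G_{S\cap S'}-G_SG_{S'}/n+O(1),\label{eq:cov}\\
 \Cov(n\hat\pi_0,W_S)&=G_{S\cap A}-\pi G_S+O(1).
\end{align}
Now $(1-\xi^*)G_A=\xi^*G_B=\gamma$. Hence each of
$n\hat\pi_0,n\hat\pi_1,n\hat\pi_1'$ has covariance $\gamma+O(1)$ with $W^*$,
and so does every convex combination $n\hat\pi$ of them. Up to an additive
constant, $W^*$ is itself such a combination. Therefore
\[
 \Var W^*=\gamma+O(1),\qquad
 \Var(n\hat\pi)\ge2\Cov(n\hat\pi,W^*)-\Var W^*\ge\gamma-C.
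\]
Together with \eqref{eq:close}, this proves (b) and completes the proof of
Theorem~\ref{thm:upper}.\qed

\paragraph{Toy example.}
Let $p$ be uniform, $\pi=0.9$ and $n=2|\Omega|\to\infty$. By \eqref{eq:cov},
$v_1/v_0\to\theta(2)(1-\pi\theta(2))/(1-\pi)\approx2.25$. By
Theorem~\ref{thm:upper}, $\Var\hat\pi_*/v_0\to\theta(2)\approx0.31$.

\section{Idea 2: move mass between unseen outcomes}

A change in the probability of an observed outcome is noticed at once. To get
lower bounds, we therefore compare distributions that agree on everything the
sample reveals.

\subsection{The exponent}

\begin{theorem}\label{thm:exp}
Fix $\Omega$ and $A$ with $|\Omega|\ge3$, and let $(T_n)$ be any sequence of
estimators. For Lebesgue-almost every $p$ in the simplex,
\[
 \limsup_{n\to\infty}\frac{\E(T_n-\pi)^2}{(1-a-b)^n}>0,
 \qquad\text{and}\qquad
 \E(T_n-\pi)^2\ge n^{-4}(1-a-b)^n\ \text{ for all large $n$.}
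\]
\end{theorem}

\begin{proof}
Choose $i\in A$ and $j\in B$, and fix positive values for all other
probabilities. This leaves a segment of distributions, parametrized by $\pi$,
on which $p_i+p_j$ is constant. Given $N_i=N_j=0$, the data have the same law
at every point of the segment. If $z_n$ is the mean of $T_n$ under that law,
then
\begin{equation}\label{eq:segment}
 \E(T_n-\pi)^2\ge(1-p_i-p_j)^n(z_n-\pi)^2.
\end{equation}
We have $z_n\to\pi$ for at most one $\pi$. By the Borel--Cantelli lemma, the
set of $\pi$ with $|z_n-\pi|<n^{-2}$ infinitely often is null. By Fubini's
theorem, both claims hold almost everywhere with $p_i+p_j$ in place of $a+b$.
There are only finitely many pairs $(i,j)$, so the theorem follows.
\end{proof}

A null set has to be excluded, since a constant estimator is exact for some
$p$.

\paragraph{The remainder in Theorem~\ref{thm:upper}(b) has the optimal order.}
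Take $A=\{1,2\}$ and $B=\{3\}$. At $p=(1-1/n,1/n,0)$ the estimator
$\hat\pi_1'$ is exact and $v_*=0$. At $p=(1-1/n,0,1/n)$ both $v_1$ and $v_*$
are exponentially small. By \eqref{eq:segment}, every estimator has root mean
squared error at least $1/(4n)$ at one of these two points.

\subsection{The constant}

\begin{theorem}\label{thm:local}
Consider a sequence of problems $(\Omega,A,p,n)$ with
\begin{equation}\label{eq:cond}
 \gamma\to\infty,\qquad
 \sum_{i:\,\lambda_i>\gamma^{1/8}}g(\lambda_i)=o(\gamma).
\end{equation}
For every $\varepsilon>0$ there is an $R$, depending only on $\varepsilon$,
with the following property. If $\mathcal U$ is the set of distributions $p'$
on $\Omega$ with $\sum_{i\in\Omega}|p_i'-p_i|\le R\sqrt{v_*}$, then eventually
\[
 (1-\varepsilon)v_*
 \le\inf_T\sup_{p'\in\mathcal U}\E_{p'}\bigl(T-p'(A)\bigr)^2
 \le\sup_{p'\in\mathcal U}\Var_{p'}\hat\pi_*
 \le(1+\varepsilon)v_*.
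\]
The infimum is over all estimators, including those that use the centre $p$.
\end{theorem}

Condition \eqref{eq:cond} holds whenever $n\to\infty$ and
$\gamma\ge(\ln n)^8$, because the sum is then at most
$n\theta(\ln n)=O(\ln n)$. The upper bound follows from
Theorem~\ref{thm:upper}(b), since on $\mathcal U$ the value of $\gamma$ changes
by at most $R\sqrt\gamma$.

For the lower bound we need two lemmas. The first is a bound of
Weiss--Weinstein type \cite{ww}. In the second, $\Pi$ will arise as a ratio of
likelihoods.

\begin{lemma}\label{lem:chain}
Let $F_0,\dots,F_J$ be probability mass functions on a finite set, with
$\sum_\sigma\sqrt{F_j(\sigma)F_{j+1}(\sigma)}\ge1-\beta$ for all $j<J$. Then
every real function $U$ satisfies
\[
 \max_j\sum_\sigma F_j(\sigma)(U(\sigma)-j)^2\ge\frac1{8(\beta+1/J)}-\frac14.
\]
\end{lemma}

\begin{proof}
Put $Q(j,\sigma)=F_j(\sigma)/(J+1)$ for $0\le j\le J$, and $Q=0$ for all other
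integers $j$. Put $Q'(j,\sigma)=Q(j+1,\sigma)$. Then
$\sum(\sqrt{Q'}-\sqrt Q)^2\le2(\beta+1/J)$. Let $U(\sigma)-j$ have mean $\mu$
and variance $V$ under $Q$. Under $Q'$ its law is shifted by $1$. So
$z=U(\sigma)-j-\mu-1/2$ has second moment $V+1/4$ under both laws, and
Cauchy--Schwarz gives
\[
 1=\sum z\,(\sqrt{Q'}+\sqrt Q)(\sqrt{Q'}-\sqrt Q)
 \le2\sqrt{V+1/4}\,\sqrt{2(\beta+1/J)}.
\]
The maximum in the statement is at least $V$.
\end{proof}

\begin{lemma}\label{lem:class}
Consider $k\ge1$ outcomes, each of probability at most $y/n$, and let $d$ be
the number of them that are observed. For an integer $\Delta\ge0$, put
$\Pi(k,d,\Delta)=\prod_{\nu=k-d+1}^k(1-\Delta^2/\nu^2)_+^{1/2}$. Then
\[
 \E\bigl[1-\Pi(k,d,\Delta)\bigr]
 \le\frac{\Delta^2(e^y-1)}{2k}\Bigl(1+\frac{6\Delta(e^y+1)}k\Bigr).
\]
\end{lemma}

\begin{proof}
For $s=1,2$ let $\chi_s(\nu)=1/((\nu+1)\cdots(\nu+s))$, so that
$\chi_s(\nu-1)-\chi_s(\nu)=s\chi_s(\nu)/\nu$ for $\nu\ge1$. When $\nu$ of the
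outcomes are still unseen, the next draw finds one of them with probability at
most $\nu y/n$. Each draw thus multiplies the expectation of $\chi_s$ by at
most $1+sy/n$. Hence
\[
 \E\chi_s(k-d)-\chi_s(k)\le(e^{sy}-1)/k^s.
\]
For $z\ge0$ we have $1-(1-z^2)_+^{1/2}\le(z^2+z^3)/2$. This implies
\[
 1-\Bigl(1-\frac{\Delta^2}{\nu^2}\Bigr)_+^{1/2}
 \le\frac{\Delta^2}{2\nu(\nu+1)}+\frac{6\Delta^3}{\nu(\nu+1)(\nu+2)}.
\]
Now $1-\Pi$ is at most the sum of these terms, which telescopes to
\[
 \tfrac12\Delta^2\,[\chi_1(k-d)-\chi_1(k)]+3\Delta^3\,[\chi_2(k-d)-\chi_2(k)].
\]
Taking expectations proves the claim.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:local}. Fix $\tau\in(0,1)$ and
an integer $J\ge1$; implied constants may depend on them. Put
\[
 \delta=\tau\sqrt\gamma,\qquad\kappa=\gamma^{1/8},\qquad
 \eta=\gamma^{-1/3},\qquad\zeta_0=\gamma^{-1/50}.
\]
We will delete random outcomes, and move the deletions from $A$ to $B$ in $2J$
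stages. The deleted mass must stay almost constant, because renormalizing would
show in the reported probabilities.

\paragraph{Classes of similar outcomes.}
Call $i$ \emph{light} if $0<\lambda_i\le\kappa$. Since $G_A\ge\gamma$ and
$g\le1$, condition \eqref{eq:cond} shows that $A$ has at least
$\gamma-o(\gamma)$ light outcomes. Set aside two of them, $i_+$ and $i_-$, and
a further $k_0=\lceil\gamma^{1/3}\rceil$ that form class $0$. Sort the other
light outcomes into nonempty classes $l\ge1$, separately in $A$ and $B$,
according to which of the intervals
$(\kappa(1+\eta)^{-s-1},\kappa(1+\eta)^{-s}]$, $s=0,1,\dots$, contains
$\lambda_i$.

For class $l\ge1$, let $k_l$ be its size, $y_l$ the right end of its interval,
and $\mu_l$ the mean of its $\lambda_i$. Within the class,
$e^{-\eta\kappa}\le\theta(y_l)/\theta(\lambda_i)\le1$, and $\eta\kappa\to0$.
Write $\sum_{l\subset S}$ for the sum over the classes $l\ge1$ in
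$S\in\{A,B\}$. By \eqref{eq:cond} and $G_S\ge\gamma$,
\begin{equation}\label{eq:classes}
 \sum_{l\subset S}k_l\mu_l\theta(y_l)\sim G_S,\qquad
 \sum_{l\ge1}y_l=O(\kappa/\eta)=o(\sqrt\gamma).
\end{equation}

\paragraph{A balanced step.}
For a class $l\ge1$ in $S$, put
$\Delta_l=\lfloor\delta k_l\theta(y_l)/G_S\rfloor$, and let
$\delta_S=\sum_{l\subset S}\Delta_l\mu_l$. By \eqref{eq:classes},
$\delta_A\sim\delta_B\sim\delta$. Lower some $\Delta_l$ on the larger side, one
unit at a time, until $0\le\delta_B-\delta_A\le\kappa$. This is possible since
$\mu_l\le\kappa$, and both sums remain asymptotic to $\delta$. Class $0$ will
fill the gap: put $\Delta_0=\lceil\kappa\rceil$ and
$y_0=(\delta_B-\delta_A)/\Delta_0\in[0,1]$.

We have $\theta(y)(e^y+1)\le y+2$, $\delta\kappa/\gamma\to0$ and
$\Delta_0^2/k_0\to0$. Therefore
\begin{gather}
 \max_{l\ge0}\frac{\Delta_l(e^{y_l}+1)}{k_l}\to0,\label{eq:small}\\
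 \sum_{l\ge0}\frac{\Delta_l^2(e^{y_l}-1)}{k_l}
 \le o(1)+\sum_{S=A,B}\frac\delta{G_S}\sum_{l\subset S}\Delta_ly_l
 =\tau^2+o(1),\label{eq:info}
\end{gather}
where the last equality uses $1/G_A+1/G_B=1/\gamma$.

\paragraph{Random deletions.}
Define weights $w_i$ for $i\ne i_-$. In class $0$ put $w_i=y_0$. For every
other $i\ne i_\pm$ put $w_i=\lambda_i$. Choose $w_{i_+}$ so that
\[
 \sum_{i\ne i_-}w_i=n+2J\delta_B-\zeta_0.
\]
Since $k_0\kappa=o(\sqrt\gamma)$, we have $w_{i_+}\sim2J\delta>0$.

At stage $j\in\{0,\dots,2J\}$, delete a uniformly random subset of each class,
independently across classes. Its size is $(2J-j)\Delta_l$ for the classes in
$A$, including class $0$, and $j\Delta_l$ for the classes in $B$. By
\eqref{eq:small} this is possible, and the number $k_{lj}$ of survivors
satisfies $k_{lj}\sim k_l$ uniformly in $l$. The weights $Z_A$ and $Z_B$
deleted from $A$ and $B$ have means $(2J-j)\delta_B$ and $j\delta_B$. The
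surviving weights sum to $n-\zeta$, where
\[
 \zeta=\zeta_0+(Z_A-\E Z_A)+(Z_B-\E Z_B).
\]

By Hoeffding \cite[Theorem~4 and (4.16)]{hoeffding}, the sum $Z$ of $D$ values
sampled without replacement from a population in an interval of length $\ell$
satisfies $\E e^{s(Z-\E Z)}\le e^{s^2D\ell^2/8}$ for all real $s$. Here
$\ell=0$ in class $0$, and $\ell\le\eta y_l$ otherwise. So $D\ell^2$, summed
over the classes, is
\[
 O(\eta^2\kappa\delta)=O(\gamma^{-1/24})=o(\zeta_0^2).
\]
Call a deletion \emph{good} if $|Z_S-\E Z_S|\le\zeta_0/2$ for both $S$. It
follows that $P(\text{good})\to1$ and $\E e^{-2\zeta}=O(1)$.

A good deletion has $0\le\zeta\le2\zeta_0$. It defines a distribution $p'$ that
gives mass $w_i/n$ to each survivor, $0$ to each deleted outcome, and $\zeta/n$
to $i_-$. Uniformly over good deletions,
\begin{equation}\label{eq:target}
 n\sum_{i\in\Omega}|p_i'-p_i|\le4J\delta+o(\sqrt\gamma),\qquad
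 np'(A)=K+j\delta_B+o(1),
\end{equation}
where $K$ depends neither on $j$ nor on the deletion. With $R=5J\tau$, all
these $p'$ eventually lie in $\mathcal U$.

\paragraph{Likelihoods.}
Let $\sigma$ be a sequence of $n$ outcomes other than $i_-$, with $d_l$
distinct members of class $l$. Writing $(k)_d=k(k-1)\cdots(k-d+1)$, put
\[
 f_j(\sigma)=\prod_{t=1}^n\frac{w_{\sigma_t}}n\;
 \prod_{l\ge0}\frac{(k_{lj})_{d_l}}{(k_l)_{d_l}}.
\]
The second product is the probability that no entry of $\sigma$ is deleted. So
$f_j$ is an average, over deletions, of measures with total mass
$(1-\zeta/n)^n\le e^{-\zeta}$. By Cauchy--Schwarz, the deletions that are not
good contribute mass $o(1)$. A good deletion contributes the law of the sample
under $p'$, restricted to the event $i_-\notin O$, which has probability at
least $1-2\zeta_0$. Hence $\sum_\sigma f_j(\sigma)\to1$, and for uniformly
bounded functions $\Phi\ge0$,
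\begin{equation}\label{eq:transfer}
 \sum_\sigma f_j(\sigma)\Phi(\sigma)
 \le\max_{p'\text{ good at stage }j}\E_{p'}[\Phi;\,i_-\notin O]+o(1).
\end{equation}

Let $0<j<2J$. The numbers $k_{l,j-1}$ and $k_{l,j+1}$ equal
$k_{lj}\pm\Delta_l$ in some order. So wherever $f_j>0$,
\[
 \sqrt{f_{j-1}f_{j+1}}=f_j\prod_{l\ge0}\Pi(k_{lj},d_l,\Delta_l).
\]
Apply \eqref{eq:transfer} to $\Phi=1-\prod_l\Pi\le\sum_l(1-\Pi)$, and apply
Lemma~\ref{lem:class} to the survivors of each class. With \eqref{eq:small} and
\eqref{eq:info}, this gives
\begin{equation}\label{eq:affinity}
 \sum_\sigma\sqrt{f_{j-1}(\sigma)f_{j+1}(\sigma)}\ge1-\tau^2/2-o(1).
\end{equation}

\paragraph{Resulting bound.}
Let $T$ be an estimator with maximal risk $\mathcal R$ on $\mathcal U$. If
$i_-$ is not drawn, the reported probabilities are $w_{\sigma_t}/n$ at every
stage and for every good deletion. So $T$ is a single function of $\sigma$,
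which we extend arbitrarily to sequences that cannot occur. Let $U$ be
$(nT-K)/(2\delta_B)$, clipped to $[0,J]$. By \eqref{eq:target} and
\eqref{eq:transfer},
\[
 \sum_\sigma f_{2j}(\sigma)(U(\sigma)-j)^2
 \le\frac{n^2\mathcal R}{4\delta_B^2}+o(1),\qquad j=0,\dots,J.
\]
Normalize $f_0,f_2,\dots,f_{2J}$ and apply Lemma~\ref{lem:chain}, with
$\beta=\tau^2/2+o(1)$ from \eqref{eq:affinity}. Since
$\delta_B^2\sim\tau^2n^2v_*$, we obtain
\[
 \liminf\frac{\mathcal R}{v_*}\ge\frac1{1+2/(J\tau^2)}-\tau^2.
\]
The right side exceeds $1-\varepsilon$ if we choose $\tau$ small and then $J$
large. This proves Theorem~\ref{thm:local}.\qed

\section{Application: worst-case error for a given number of simulations}

Before any simulation is run, only $m$, $m'$ and $n$ are known. The results
above determine the best accuracy that can be guaranteed from these numbers.
Let $\bar g(\lambda)=g(\min(\lambda,\lambda_*))$ and
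\begin{equation}
 \Gamma=\max_{0<u<1}
 \left[\frac1{m\,\bar g(nu/m)}+\frac1{m'\,\bar g(n(1-u)/m')}\right]^{-1}.
\end{equation}
Since $\bar g(\lambda)$ is of order $\min(1,\lambda)$, the quantity $\Gamma$ is
of order $\min(m,m',n)$.

\begin{corollary}\label{cor:minimax}
As $\min(m,m',n)\to\infty$,
\[
 \inf_T\sup_p\E(T-\pi)^2\;\sim\;\sup_p\Var\hat\pi_*\;\sim\;\Gamma/n^2.
\]
\end{corollary}

\begin{proof}
The function $\bar g$ is concave and dominates $g$. By Jensen's inequality,
$\gamma\le\Gamma$ for every $p$, so Theorem~\ref{thm:upper}(b) gives the upper
bound. For the lower bound take a maximizing $u$. Put
$\lambda_i=\min(nu/m,\lambda_*)$ on $A$ and
$\lambda_i=\min(n(1-u)/m',\lambda_*)$ on $B$, and add any remaining probability
to one outcome. This distribution has $\gamma\ge\Gamma-1$, and at most one
$\lambda_i$ exceeds $\lambda_*$. So \eqref{eq:cond} holds, and
Theorem~\ref{thm:local} applies.
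\end{proof}

If $n=o(\min(m,m'))$, then $\Gamma\sim n/4$, so the reported probabilities do
not help in the worst case. If $n\ge\lambda_*|\Omega|$, then $u=m/|\Omega|$ is a
maximizer, and the minimax risk is asymptotic to
\[
 g(\lambda_*)\,\frac{mm'}{(m+m')\,n^2},\qquad g(\lambda_*)=0.647\ldots
\]
In these two regimes and all those between them, exact unbiasedness costs
nothing to first order.

\end{document}
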